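# Minimax estimation of the periods in a superposition of analytic periodic functions from a record shorter than the sum of the periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of periodic functions of unknown shape is observed in Gaussian noise at $n$ points of a fixed interval. The length $T$ of the interval is smaller than the sum $L$ of the periods, and may be a small fraction of each period. For $C^\infty$ shapes the periods are then not identifiable. We assume that the signal is analytic in a known strip, with a known bound. Under an identifiability condition and a non-degeneracy condition, we prove that the local minimax rate for the periods is exactly $n^{-\theta/2}\sqrt{\log n}$. The exponent $\theta\in(0,1)$ is a harmonic measure, given by a ratio of elliptic integrals. It depends on the periods only through $L$, so the rate is that of a single periodic function of period $L$. The estimator does not need the number of components, only an upper bound on it, and rational ratios of periods are allowed. We also find the minimax exponent for predicting the signal outside the record.

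## 1 Introduction.

Suppose that a signal $s$ is sampled on the interval $I=[-T/2,T/2]$:

$$X(j)=s(t_j)+\varepsilon(j),\qquad t_j=-\frac T2+\frac{jT}{n},\qquad 1\le j\le n. \tag{1}$$

The $\varepsilon(j)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ unknown, and

$$s=s_1+\dots+s_K,\qquad s_i \text{ periodic with period } \tau_i. \tag{2}$$

The shapes of the $s_i$ are unknown. The aim is to estimate $\tau=(\tau_1,\dots,\tau_K)$.

The semi-parametric theory of this problem concerns records that contain more and more cycles. For one period, see Golubev (1988), Hall et al. (2000), Castillo (2007) and Serra (2026). Hall and Yin (2003) separate several components under a random design. Gassiat and Lévy-Leduc (2006), whose work is our starting point, estimate two periods when $T\to\infty$, and find that efficiency depends on whether the ratio of the periods is rational. Short records have been studied when the signal has a fixed finite number of spectral lines, see Batenkov et al. (2019) and Scargle and Wagner (2026).

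Gassiat and Lévy-Leduc motivate long records by observing that a period cannot be found from less than one cycle, even without noise. This is correct for shapes of finite smoothness. With several components the obstruction extends up to

$$L=L(\tau)=\tau_1+\dots+\tau_K,$$

see Proposition 4. This length is familiar from the theorem of Fine and Wilf (1965). Yet $T<L$ is a natural situation: it arises for slow astronomical or climatic cycles, and when many vibrating sources are observed briefly. If the harmonics decay geometrically, analytic continuation restores uniqueness. It does not say how much survives the noise, and we know of no rate for the periods in this regime when the shapes are nonparametric.

We determine this rate. Assume that the signal is analytic in a known strip $|\operatorname{Im}z|<a$ with a known bound, and satisfies conditions (S1), (I1) and (I2) of section 2. Theorem 1 shows that for every $0<T<L$ the local minimax rate is

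$$r_n(\tau)=n^{-\theta/2}\sqrt{\log n}, \tag{3}$$

where $\theta=\theta(T/L,a/L)\in(0,1)$ is given by (9). Thus any fixed fraction of a cycle determines the periods at a polynomial rate. Moreover, once $L$ is given, neither the exponent nor the power of the logarithm depends on the number of components. The rate is also the same around rational and irrational ratios. The exponent $\theta$ governs prediction too: the minimax exponent deteriorates until time $L/2$, and is constant afterwards (Theorem 2).

The closest earlier results concern the extrapolation of an analytic function with no unknown period. See Ibragimov (2001) for the statistical problem, and Demanet and Townsend (2019), Trefethen (2020) and Grabovsky and Hovsepyan (2020) for power laws in the noise level. Three of our tools are borrowed. Cancelling periodic signals by a cascade of comb filters is used by de Cheveigné and Kawahara (1999). Exponential weights built on potential functions, and extremal functions of Chebyshev type, are used as in Widom (1969). The passage from a stability inequality to a linear estimator follows Donoho (1994). The new step is to show that a sum of periodic functions propagates smallness like one function of period $L$, and to locate the information on the periods at a saddle point of the harmonic measure.

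Section 2 gives the assumptions and the main ideas. Section 3 constructs the estimator and proves that (3) is the minimax rate. Section 4 treats prediction and non-analytic shapes. The analytic estimates are proved in section 5.

## 2 General ideas and assumptions.

### 2.1 The parameter set.

Fix $a,M>0$, an integer $K_+\ge1$, numbers $0<\tau_-<\tau_+$, and $B>K_+\tau_+/2$. Let $\Theta$ be the set of vectors $\tau$ of any length $1\le K\le K_+$ with $\tau_-\le\tau_1\le\dots\le\tau_K\le\tau_+$. The loss is $d(\tau,\tau')=\min(1,|\tau-\tau'|)$ for vectors of equal length, and $d(\tau,\tau')=1$ otherwise. We always write $q=K-1$.

Let $S=\{|\operatorname{Im}z|<a\}$. Let $\mathcal H$ be the space of functions $F$ that are holomorphic in $S$, real on $\mathbb R$, and satisfy

$$\|F\|^2=\sup_{|y|<a}\int_{-B}^B|F(x+iy)|^2\,dx<\infty .$$

The norm of $L^2(I)$ is denoted by $\|\cdot\|_I$.

The parameter set $\mathcal P$ consists of the pairs $(\tau,s)$ such that $\tau\in\Theta$, $\|s\|\le M$, and (2) holds with components holomorphic in $S$ and real on $\mathbb R$. For $K=1$, $\|s\|^2$ is equivalent to the usual norm $\sum_k|c_k|^2e^{4\pi a|k|/\tau}$ on the Fourier coefficients. For $K\ge2$ we bound the sum rather than the components, because the components are not determined by $s$ when a ratio is rational. The other choice is discussed at the end of section 3.

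Put $c_0=\frac12\min(a,B-K_+\tau_+/2)$, and

$$\mathbb D=\{|z|\le c_0\},\qquad R_0=\{x+iy:\ |x|\le K_+\tau_+/2+c_0,\ |y|\le c_0\}.$$

We use two classical facts. First, the mean value inequality and Cauchy's estimates give

$$|F^{(k)}(x+iy)|\le C_k\|F\|\,(a-|y|)^{-k-1/2},\qquad |x|\le K_+\tau_+/2+c_0. \tag{4}$$

Second, if $\|F\|\le2M$ and $I'$ is an interval with $I\subset I'\subset R_0$, there is $\alpha>0$ such that

$$|F|+|F'|\le C\,\|F\|_{L^1(I')}^{\alpha}\quad\text{on }R_0. \tag{5}$$

On a small enough neighbourhood of $I'$, any fixed $\alpha<1$ can be used. Indeed, on $I'$ itself this follows by interpolation, all derivatives of $F$ being bounded, and the two-constants theorem (Ransford, 1995, section 4.3) does the rest.

### 2.2 Cancelling the signal.

Let $G_hF(z)=\int_{-h/2}^{h/2}F(z+x)\,dx$, and define

$$A_\tau=\frac{d}{dz}\,G_{\tau_1}\cdots G_{\tau_K},\qquad D_\tau=\frac{d^q}{dz^q}\,A_\tau .$$

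Since $G_{\tau_i}s_i$ is constant, (2) implies $A_\tau s=0$. Note that $D_\tau P=A_\tau(P^{(q)})$. The operator $D_\tau$ is a product of $K$ centred differences, so

$$D_\tau F(z)=F(z+L/2)+(-1)^KF(z-L/2)+\sum_{x\in\mathcal X}\pm F(z+x). \tag{6}$$

Here $\mathcal X$ lists the $2^K-2$ numbers $\frac12\sum_i\pm\tau_i$ in which both signs occur. They satisfy $|x|\le L/2-\tau_-$.

For $(\tau,s)\in\mathcal P$, let $u(\tau,s)=(u_1,\dots,u_K)$, where

$$u_i(z)=\frac{\partial A_\tau}{\partial\tau_i}\,s(z)=\Big(\prod_{j\ne i}G_{\tau_j}\Big)s_i'(z+\tau_i/2). \tag{7}$$

We work in the neighbourhoods

$$U_\rho=\{(\tau,s)\in\mathcal P:\ d(\tau,\tau^0)\le\rho,\ \|s-s^0\|_I\le\rho\}$$

of a point $(\tau^0,s^0)\in\mathcal P$ with $K$ components. With $u^0=u(\tau^0,s^0)$, the assumptions are:

**(S1)**: $\|s^0\|<M$, $\ \tau_-<\tau^0_1$, $\ \tau_K^0<\tau_+$, and $T<L(\tau^0)$.

**(I1)**: if $\tau\in\Theta$, $\tau\neq\tau^0$ and $A_\tau s^0=0$, then $L(\tau)>L(\tau^0)$.

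**(I2)**: the Wronskian of $u^0_1,\dots,u^0_K$ does not vanish at $0$.

Condition (I1) extends the notion of least period. Suppose that all the fundamental frequencies $1/\tau_i^0$ are present in $s^0$. Then $A_\tau s^0=0$ forces each $\tau_i^0$ to divide some $\tau_j$. Hence (I1) holds if all ratios $\tau^0_i/\tau^0_j$, $i\ne j$, are irrational. It also holds if $K=2$ and $\tau_2^0$ is not a multiple of $\tau_1^0$, since a common multiple is then at least $2\tau_2^0>L(\tau^0)$.

Under (S1) and (I1), no $u_i^0$ vanishes identically. Otherwise $\tau_i^0$ could be deleted, or shortened if $K=1$. By (7) the $u_i^0$ have disjoint Fourier spectra, so they are linearly independent. Their Wronskian is therefore a nonzero analytic function, and (I2) excludes only a discrete set of positions for the centre of the record. In any case there are an integer $m$ and $c>0$ such that $u=u^0$ satisfies

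$$\max_{0\le k\le m}|b\cdot u^{(k)}(0)|\ge c|b|\qquad\text{for all } b\in\mathbb R^K. \tag{8}$$

Condition (I2) says that one can take $m=q$.

### 2.3 The harmonic measure.

Let $L>T$, $R=\{x+iy:|x|<L/2,\ |y|<a\}$ and $\Omega=R\setminus I$. Let $\omega$ be the harmonic function in $\Omega$ that equals $1$ on $I$ and $0$ on the horizontal sides, and has zero normal derivative on the vertical sides. It is the harmonic measure of $I$ in a cylinder of circumference $L$, and it is even in $x$ and in $y$. Put

$$z_y=L/2+iy,\qquad v(y)=\omega(z_y),\qquad\theta=\omega(L/2).$$

Choose the elliptic modulus $k$ so that the complete integrals satisfy $\mathbf K'/\mathbf K=2a/L$, and let $\lambda=\operatorname{sn}(\mathbf KT/L,k)$. We shall see that

$$\theta=\int_1^{1/k}\frac{d\xi}{\sqrt{(\xi^2-\lambda^2)(1-k^2\xi^2)}}\ \Big/\ \int_\lambda^{1/k}\frac{d\xi}{\sqrt{(\xi^2-\lambda^2)(1-k^2\xi^2)}} . \tag{9}$$

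This is a smooth function of $(T,L,a)$. It tends to $1$ when $T\uparrow L$ or $a\to\infty$. For example, $T=a=L/2$ gives $\theta\approx0.54$.

From now on $c,C$ are positive constants that do not depend on $n$, $N$, $F$, $b$ or $\gamma$. All estimates are locally uniform in $(\tau,a)$, as long as $L>T$.

**Lemma 1.** *Formula (9) holds, as well as the following properties.*

*(a) For $x,y\ge0$, off $I$, one has $\partial_x\omega\le0$ and $\partial_y\omega\le0$, and $|\nabla\omega|$ is bounded below outside any neighbourhood of $L/2$. Moreover $\omega(x+iy)>v(y)$ in $R$.*

*(b) $\theta-Cy^2\le v(y)\le\theta-cy^2$ and $v(y)\le C(a-|y|)$.*

*(c) Let $N>0$ belong to a certain arithmetic progression, whose elements we call admissible. There is a function $W$, holomorphic in $\Omega$ and continuous up to $\partial R$ and to each side of $I$, such that*

$$|W|=e^{N\omega},\qquad W(\bar z)=\overline{W(z)},\qquad W(z_y)=(-1)^qW(z_y-L)=e^{Nv(y)}.$$

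In the statistical arguments, $N$ is admissible and $e^N\asymp\sqrt n$. Define

$$\psi_N(y)=\max_{x\in\mathcal X}e^{-N(\omega(x+iy)-v(y))},$$

with $\psi_N=0$ if $K=1$. By (a),

$$0\le\psi_N\le1,\qquad \int_{-a}^a\psi_N\to0,\qquad \psi_N(y)\le e^{-cN}\ \text{ for }|y|\le a/2. \tag{10}$$

The idea of the proof is as follows. A function of period $L$ that is bounded in the strip and of size $e^{-N}$ on $I$ has size at most $e^{-N\omega}$ elsewhere. For a function of this size, (10) shows that on the imaginary axis the terms indexed by $\mathcal X$ in (6) are negligible compared with the first two. So the equation $D_\tau F=0$ acts as periodicity, or antiperiodicity, with period $L$.

An error $b$ on the periods creates a jump of order $|b|$ across the seam of the cylinder. Laplace's method at the saddle point $L/2$ shows that the jump can be detected when $|b|e^{N\theta}N^{-1/2}$ is large. Separating $K$ periods costs a further factor $N^q$. This factor is recovered exactly, because the signal is cancelled by $A_\tau$, which is $q$ orders smoother than $D_\tau$.

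## 3 Estimation of the periods.

### 3.1 Stability and instability.

The three propositions below are deterministic, and are proved in section 5. In each of them $\tau\in\Theta$, $L(\tau)>T$, and $N$ is admissible and large. Fix an integer $p\ge0$ and a number $0<c_1\le\frac14\min(c_0,L-T,\tau_-)$. For $F\in\mathcal H$, put

$$Q_\tau(F)=\sup_{|y|<a}(a-|y|)^{3/2}|D_\tau F(iy)|,\qquad \Phi=e^N\|F\|_I+\|F\|+N^{-p}e^{N\theta}Q_\tau(F).$$

**Proposition 1.** *Let $F\in\mathcal H$. If $z\in\Omega$, $|\operatorname{Im}z|\le a/2$ and $|z\pm L/2|\ge c_1/2$, then*

$$|F(z)|\,e^{N\omega(z)}\le C\,\Phi\,\operatorname{dist}(z,\partial\Omega)^{-1/2}. \tag{11}$$

*Moreover, for each fixed integer $j\ge0$,*

$$\Big|\int_{-c_1}^{c_1}A_\tau F(iy)\,y^je^{Nv(y)}\,dy\Big|\le CN^{-q}\,\Phi. \tag{12}$$

**Proposition 2.** *Let $u_1,\dots,u_K$ be holomorphic and bounded by a fixed constant on $\mathbb D$, and satisfy (8). Then for all $b\in\mathbb R^K$ and $F\in\mathcal H$,*

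$$|b|\le CN^{m-q+1/2}e^{-N\theta}\big(e^N\|F\|_I+\|F\|\big)+CN^m\sup_{\mathbb D}|A_\tau F-b\cdot u|+CN^{-3}Q_\tau(F). \tag{13}$$

The next result shows that the first term of (13) is sharp when $m=q$.

**Proposition 3.** *Let $u_1,\dots,u_K$ be entire and real on $\mathbb R$. There is a unit vector $b_0\in\mathbb R^K$, depending on $N$, with the following property. Let $0<\gamma\le1$ and $b=\gamma N^{1/2}e^{-N\theta}b_0$. Let $J$ be entire and real on $\mathbb R$, with $J=b\cdot u+O(|b|^2)$ on bounded sets. Then there is a function $P$, holomorphic in $S$ and real on $\mathbb R$, such that $D_\tau P=J$ and, for each fixed $B'$,*

$$\sup_I|P^{(q)}|\le C\gamma e^{-N},\qquad\sup_{|y|<a}\int_{-B'}^{B'}|P(x+iy)|^2dx\le C\gamma^2N^{-2q}. \tag{14}$$

Call $\tau$ *Diophantine* if $\operatorname{dist}(k\tau_j/\tau_i,\mathbb Z)\ge ck^{-2}$ for all $k\ge1$ and $i\ne j$. Almost every $\tau$ has this property.

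**Lemma 2.** *Let $\tau$ be Diophantine and $A_\tau s=0$, where $s$ is real on $\mathbb R$ and either holomorphic in $S$ or $C^\infty$ on $\mathbb R$. Then $s$ has a decomposition (2) with real components of the same regularity.*

### 3.2 The estimator and the minimax rate.

*First step.* We use the observations with odd index. Let $\|\cdot\|_n$ be the empirical $L^2$ norm on their design points, and $\Pi$ the associated orthogonal projection on the polynomials of degree at most $\log^2n$. Accept a pair $(\tau',s')\in\mathcal P$ if

$$\|\Pi(X-s')\|_n<n^{-1/2}\log^2n .$$

Let $(\tilde\tau,\tilde s)$ be an accepted pair for which $L(\tilde\tau)$ is within $1/n$ of the infimum over accepted pairs. If no pair is accepted, take a fixed one. The acceptance condition is open, so the search can be restricted to a countable family that is dense for the vector $(\tau',s'(t_1),\dots,s'(t_n))$. This settles measurability.

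*Second step.* Let $\tilde K$ be the length of $\tilde\tau$, $\tilde u=u(\tilde\tau,\tilde s)$ and $\tilde r=r_n(\tilde\tau)$. Let $\mathcal V$ be the set of $(b,F)\in\mathbb R^{\tilde K}\times\mathcal H$ such that

$$\|F\|\le M,\qquad\sup_{\mathbb D}|A_{\tilde\tau}F-b\cdot\tilde u|\le\tilde r(\log n)^{1-\tilde K},\qquad Q_{\tilde\tau}(F)\le\tilde r\log^3n .$$

Let $g\in L^2(I)^{\tilde K}$ minimize the strictly convex, coercive and lower semicontinuous criterion

$$\sup_{(b,F)\in\mathcal V}\Big|b-\int_IgF\Big|^2+\frac1n\|g\|_I^2 . \tag{15}$$

For even $j$, let $I_j$ be the set of points of $I$ whose nearest design point of even index is $t_j$. The estimator is

$$\hat\tau=\tilde\tau-\sum_{j\text{ even}}X(j)\int_{I_j}g .$$

If $L(\tilde\tau)\le T$, or if (15) is identically infinite, set $\hat\tau=\tilde\tau$. The construction uses $a$, $M$, $B$ and $\Theta$, but not $K$, $\sigma$ or $(\tau^0,s^0)$. We make no claim about its computational cost.

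**Theorem 1.** *Assume (S1), and let $\rho>0$ be small enough.*

*(i) With the infimum taken over all estimators $\check\tau$,*

$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{(\tau,s)\in U_\rho}\ r_n(\tau)^{-2}\,E\,d(\check\tau,\tau)^2>0 .$$

*(ii) If (I1) holds, then $\sup_{U_\rho}r_n(\tau)^{-2}E\,d(\tilde\tau,\tau)^2$ is at most a power of $\log n$.*

*(iii) If (I1) and (I2) hold, then*

$$\limsup_{n\to\infty}\ \sup_{(\tau,s)\in U_\rho}\ r_n(\tau)^{-2}\,E\,d(\hat\tau,\tau)^2<\infty .$$

*Proof of (ii).* Let $\mathcal E_n$ be the event that the true pair is accepted. The variable $\lceil n/2\rceil\|\Pi\varepsilon\|_n^2/\sigma^2$ is chi-square with at most $1+\log^2n$ degrees of freedom. So $P(\mathcal E_n^c)\le n^{-2}$ for large $n$. Since $d\le1$, it is enough to work on $\mathcal E_n$.

Put $F=s-\tilde s$. Then $\|F\|\le2M$ and $\|\Pi F\|_n\le2n^{-1/2}\log^2n$. By Bernstein's approximation theorem, $F$ is within $Ce^{-c\log^2n}$ on $I$ of a polynomial of degree at most $\log^2 n$. Also $\|F\|_I\le C\|F\|_n+C/n$. Hence

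$$\|F\|_I\le Cn^{-1/2}\log^2n. \tag{16}$$

By (5), $|F|+|F'|\le n^{-\eta}$ on $R_0$, for some $\eta>0$ and large $n$.

We claim that $d(\tilde\tau,\tau^0)$ is as small as we wish, uniformly over $U_\rho$, once $\rho$ is small and $n$ is large. Otherwise, along a sequence with $\rho\to0$ and $n\to\infty$, $\tilde\tau$ would converge to some $\tau'\ne\tau^0$ with $L(\tau')\le L(\tau^0)$. By (5), $\tilde s$ would converge to $s^0$ on $R_0$. Then $A_{\tau'}s^0=0$ on $\mathbb D$, hence on $S$, which contradicts (I1).

In particular $\tilde K=K$, and $b=\tilde\tau-\tau$ is small. By continuity, (8) holds with uniform constants for $u=u(\tau,s)$ and for $\tilde u$. Since $A_\tau s=A_{\tilde\tau}\tilde s=0$, Taylor's formula and (4) give

$$A_{\tilde\tau}F=A_{\tilde\tau}s=b\cdot u+O(|b|^2)\ \text{ on }\mathbb D,\qquad Q_{\tilde\tau}(F)=Q_{\tilde\tau}(s)\le C|b|. \tag{17}$$

By (8), $\sup_{\mathbb D}|b\cdot u|\ge c|b|$. So (17) first yields $|b|\le Cn^{-\eta}$, and consequently $\tilde r\asymp r_n(\tau)$.

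Now apply (13) at $\tilde\tau$. Its last two terms are $o(|b|)$. With (16), this gives

$$|b|\le C\,r_n(\tau)(\log n)^{m-q+2}. \tag{18}$$

*Proof of (iii).* Here $m=q$. Condition on the odd observations, on the event $\mathcal E_n$. We have $\tilde u-u=O(n^{-\eta})$ on $\mathbb D$. Thus (17) and (18) show that $(\tilde\tau-\tau,s)\in\mathcal V$ for large $n$.

Apply (13) with $\tilde\tau$ and $\tilde u$. It says that each linear form $(b,F)\mapsto b_i$ is dominated by a sum of two seminorms. The first is $C\tilde r\sqrt n\,\|F\|_I$, and the second is at most $C\tilde r$ on $\mathcal V$. By the Hahn–Banach theorem, $b_i$ is a sum of two linear forms, each dominated by one of these seminorms. The first form can be written $\int_Ig_iF$ with $\|g_i\|_I\le C\tilde r\sqrt n$. Hence the minimum of (15) is at most $C\tilde r^2$.

For the minimizer $g$, since $s'$ is bounded on $I$,

$$\hat\tau-\tau=\Big(\tilde\tau-\tau-\int_Igs\Big)+O\big(\|g\|_I/n\big)-\sum_{j\text{ even}}\varepsilon(j)\int_{I_j}g .$$

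The last term has conditional second moment at most $C\|g\|_I^2/n$. The conditional risk is therefore at most $C\tilde r^2\le Cr_n(\tau)^2$.

*Proof of (i).* For small $\eta>0$, the dilated signal $s^0(z/(1+\eta))$ has norm at most $\sqrt{1+\eta}\,\|s^0\|<M$. Its components are holomorphic in a wider strip. We may therefore truncate their Fourier series, and then move the periods slightly. This gives a pair $(\tau,s^*)$ such that:

- $s^*(t)=\sum_if_i(t/\tau_i)$, where the $f_i$ are trigonometric polynomials;
- $\tau$ is Diophantine, with distinct coordinates in $(\tau_-,\tau_+)$ and $L(\tau)>T$;
- $\|s^*\|<M$, $d(\tau,\tau^0)<\rho$ and $\|s^*-s^0\|_I<\rho$.

Apply Proposition 3 with $u=u(\tau,s^*)$, in the strip of half-width $a'=a+1/\log n$. This changes $\theta$ by $O(1/\log n)$, so $|b|\asymp\gamma r_n(\tau)$. Put

$$s^1(t)=\sum_if_i\Big(\frac t{\tau_i+b_i}\Big),\qquad J=-A_\tau s^1 .$$

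Since $A_{\tau+b}s^1=0$, we have $J=b\cdot u+O(|b|^2)$ on bounded sets. Let $P$ be given by the proposition, and put $s^2=s^1+P^{(q)}$. Then $A_\tau s^2=0$. By Lemma 2, $s^2$ is a sum of periodic functions with periods $\tau$.

By (14) and Cauchy's formula on circles of radius $1/(2\log n)$, we have $\|P^{(q)}\|\le C\gamma$. For a small fixed $\gamma$ and large $n$, both $(\tau+b,s^1)$ and $(\tau,s^2)$ thus belong to $U_\rho$.

Finally $\sup_I|s^1-s^2|\le C\gamma n^{-1/2}$, so the Kullback–Leibler divergence between the two laws is bounded. The periods differ by $|b|\asymp r_n(\tau)\asymp r_n(\tau+b)$. Le Cam's two-point argument (Tsybakov, 2009, chapter 2) concludes the proof. □

**Comments:** Suppose that the model requires $\|s_i\|\le M/K_+$ for each component, with strict inequalities at $s^0$. This model is contained in $\mathcal P$, so the upper bounds remain true. The lower bound remains true up to a power of $\log n$. Indeed, $s^2-s^*$ is $O(\gamma\log^Cn)$ on bounded subsets of the strip of half-width $a+1/(2\log n)$. By the last remark of section 5.5, its components are $O(\gamma\log^{C'}n)$ on $S$. It suffices to take for $\gamma$ a large negative power of $\log n$. We do not determine the exact logarithmic factor in that model when $K\ge2$.

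## 4 Prediction, and the role of analyticity.

Fix a horizon $t^*>T/2$, and put $\omega^*(\tau)=\omega(\min(t^*,L/2))$. Thus $\omega^*=\theta$ for every horizon beyond $L/2$.

**Theorem 2.** *Assume (S1) and (I1), and let $\rho$ be small enough. For every $\epsilon>0$,*

$$\lim_{n\to\infty}\ \sup_{U_\rho}P\Big(\sup_{|t|\le t^*}|\tilde s(t)-s(t)|>n^{-\omega^*(\tau)/2+\epsilon}\Big)=0,$$

$$\liminf_{n\to\infty}\ \inf_{\check s}\ \sup_{U_\rho}P\Big(\sup_{|t|\le t^*}|\check s(t)-s(t)|>n^{-\omega^*(\tau)/2-\epsilon}\Big)>0 .$$

Theorem 2 is proved in section 5. The next result shows that analyticity cannot be replaced by differentiability.

**Proposition 4.** *Let $\tau$ be Diophantine with $L(\tau)>T$. Every real function $s\in C^\infty(\mathbb R)$ coincides on $I$ with a sum of $C^\infty$ functions of periods $\tau_1,\dots,\tau_K$.*

*Proof.* Let $J=A_\tau s$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,-(L-T)/2]$ and to $1$ on $[(L-T)/2,\infty)$. Put

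$$P(t)=\sum_{\nu\in\{0,1,\dots\}^K}\Big[(\chi J)(t-L/2-\nu\cdot\tau)+(-1)^K\big((1-\chi)J\big)(t+L/2+\nu\cdot\tau)\Big].$$

The sum is locally finite and vanishes on $I$. By telescoping, $D_\tau P=J$. So $s-P^{(q)}$ equals $s$ on $I$ and is cancelled by $A_\tau$. Lemma 2 applies. □

If $s$ is itself a smooth sum with periods $\tau+b$, then $J$ and $P$ are $O(|b|)$ in every $C^k$ norm on bounded sets. A bound on finitely many derivatives of the signal therefore does not restore identifiability.

## 5 Proofs.

We use the periodic Cauchy kernel and the corresponding transform on the seam:

$$\kappa(\zeta)=\frac\pi L\cot\frac{\pi\zeta}L,\qquad \mathcal Ch(z)=\frac1{2\pi}\int_{-a}^ah(y)\,\kappa(z_y-z)\,dy,\quad z\in R.$$

With $\ell(z)=1+\big|\log(L/2-|\operatorname{Re}z|)\big|$, one has $\int_{-a}^a|\kappa(z_y-z)|\,dy\le C\ell(z)$.

### 5.1 Proof of Lemma 1.

The map $z\mapsto\zeta=\operatorname{sn}(2\mathbf Kz/L,k)$ sends the upper half of $R$ conformally onto the upper half-plane. It sends $\pm T/2$, $\pm L/2$ and $\pm L/2+ia$ to $\pm\lambda$, $\pm1$ and $\pm1/k$. Let $w(z)$ be the right side of (9), with the lower limit $1$ replaced by $\zeta$.

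By the Schwarz–Christoffel formula, $w$ maps the upper half of $R$ onto a rectangle. The interval $I$ goes to $\operatorname{Re}w=1$, and the top side goes to $\operatorname{Re}w=0$. The rest of the boundary goes to $\operatorname{Im}w=0$ on the right, and to $\operatorname{Im}w=\beta$ on the left, for some $\beta\neq0$. Hence $\omega=\operatorname{Re}w$, which proves (9).

Call $N$ admissible if $e^{iN\beta}=(-1)^q$. Then $e^{Nw}$ is real on both components of $(-L/2,L/2)\setminus I$. Its extension $W$ by reflection satisfies (c).

Differentiation gives, for some $c>0$,

$$\partial_x\omega-i\,\partial_y\omega=w'(z)=-c\sqrt{\frac{1-\zeta^2}{\zeta^2-\lambda^2}} .$$

For $0<x<L/2$ and $0<y<a$, the point $\zeta^2$ lies in the upper half-plane, so the fraction lies in the lower half-plane. Thus $\partial_x\omega<0$ and $\partial_y\omega<0$ there. Also $\partial_x\omega<0$ on $(T/2,L/2)$. In the closed quarter of $R$, $w'$ vanishes only at $L/2$. This zero is simple, because $1-\zeta^2$ has a double zero there. Therefore $v'(y)\asymp-y$ on $[0,a]$. Properties (a) and (b) follow. □

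### 5.2 Proof of Proposition 1.

Put $H=FW$, and let $h(y)=H(z_y)-H(z_y-L)$ be its jump across the seam. By (6) and Lemma 1(c), $h=h_0+h_1$ with

$$h_0(y)=e^{Nv(y)}D_\tau F(iy),\qquad|h_1(y)|\le\psi_N(y)\sum_{x\in\mathcal X}|H(x+iy)|. \tag{19}$$

Both functions are integrable, by (4). With $r=2p+2$, we have

$$|y|^r|h_0(y)|\le C\Phi\,(a-|y|)^{-1/2}. \tag{20}$$

For $a-|y|\le1/N$, this follows from (4) and $e^{Nv}\le C$. For the other values of $y$, Lemma 1(b) bounds the left side by

$$NQ_\tau(F)(a-|y|)^{-1/2}\,|y|^re^{N\theta-cNy^2},$$

and $|y|^re^{-cNy^2}\le CN^{-p-1}$.

*Step 1: Cauchy's formulas.* Integrate over the boundary of $\Omega\cap\{|\operatorname{Im}z|<a''\}$, and let $a''\uparrow a$. On the horizontal sides and on both sides of $I$, the $L^2$ norm of $H$ is at most $C\Phi$ in the limit. Cauchy's theorem for $H(z)\sin^j(2\pi(z-L/2)/L)$ gives

$$\Big|\int_{-a}^ah(y)\sinh^j(2\pi y/L)\,dy\Big|\le C\Phi,\qquad0\le j<r. \tag{21}$$

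Cauchy's formula with the kernel $\kappa$, and the Cauchy–Schwarz inequality, give

$$|H(z)-\mathcal Ch(z)|\le C\Phi\,\big[\operatorname{dist}(z,I)^{-1/2}+(a-|\operatorname{Im}z|)^{-1/2}\big],\qquad z\in\Omega. \tag{22}$$

Let $z\in R$ with $|z\pm L/2|\ge c_1/2$. The function $y\mapsto\kappa(z_y-z)$ has bounded derivatives on $|y|\le c_1/4$. Subtract its Taylor polynomial of degree $r-1$ in the variable $\sinh(2\pi y/L)$. The remainder is at most $C|y|^r(1+|\kappa(z_y-z)|)$ on $(-a,a)$. By (21),

$$|\mathcal Ch(z)|\le C\Phi+C\int_{-a}^a|y|^r|h(y)|\,\big(1+|\kappa(z_y-z)|\big)\,dy. \tag{23}$$

*Step 2: the interior terms are absorbed.* The kernel in (23) is bounded when $\operatorname{Re}z\in\mathcal X$. So (20), (22) and (23) give, for $x\in\mathcal X$,

$$|H(x+iy)|\le C\|h_1\|_{L^1}+C\Phi\,\big[|y|^{-1/2}+(a-|y|)^{-1/2}\big]. \tag{24}$$

Insert this in (19) and integrate:

$$\|h_1\|_{L^1}\le C\|\psi_N\|_{L^1}\|h_1\|_{L^1}+C\Phi .$$

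By (10), $\|h_1\|_{L^1}\le C\Phi$ for large $N$. Then (19) and (24) show that $h_1$ also satisfies (20). For $|\operatorname{Im}z|\le a/2$, (23) now gives $|\mathcal Ch(z)|\le C\Phi\,\ell(z)$. Together with (22), this proves (11).

*Step 3: the factor $N^{-q}$.* Define $P$ by $P^{(q)}=F$ and $P^{(k)}(0)=0$ for $k<q$. For these $k$ we have $|P^{(k)}|\le Ce^{-N}\Phi$ on $I$.

Let $\Gamma$ be the polygonal path from $T/2$ to $L/2-c_1$, and then to $L/2+ic_1$. Parametrize it by arclength as $z(t)$. By (11), $\int_\Gamma|H|\le C\Phi$. By Lemma 1(a), $\omega(z(t))-\omega(z(t'))\le-c(t-t')$ for $t'<t$. If $q\ge1$, Taylor's formula at $T/2$ therefore gives

$$|PW|(z(t))\le C\Phi e^{-cNt}+C\int_0^t(t-t')^{q-1}e^{-cN(t-t')}|H(z(t'))|\,dt' .$$

It follows that the integral of $|PW|$ over the slanted part of $\Gamma$ is at most $CN^{-q}\Phi$. This is also true if $q=0$, since then $PW=H$. The same bound holds on the three mirror images of $\Gamma$.

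Apply Cauchy's theorem to $P(z)W(z)(z-L/2)^j$ in the triangle with vertices $L/2-c_1$ and $L/2\pm ic_1$. Do the same in the mirror triangle. We obtain

$$\Big|\int_{-c_1}^{c_1}P(\pm L/2+iy)\,y^je^{Nv(y)}\,dy\Big|\le CN^{-q}\Phi .$$

Finally let $x\in\mathcal X$ and $|y|\le c_1$. On the path from $0$ to $x$ and then to $x+iy$, we have $\omega\ge\omega(x+iy)$. Using $\|F\|_I$ on $I$ and (11) elsewhere, we get $|P(x+iy)|\le C\Phi e^{-N\omega(x+iy)}$. By (10), $|P(x+iy)|e^{Nv(y)}\le C\Phi e^{-cN}$. Since $A_\tau F=D_\tau P$, formula (6) now yields (12). □

### 5.3 Proof of Proposition 2.

By Lemma 1(b), $\int_{-c_1}^{c_1}e^{Nv}\asymp e^{N\theta}N^{-1/2}$. Let $\mu$ be the probability measure on $[-c_1,c_1]$ with density proportional to $e^{Nv}$. Its moments satisfy $\int|y|^kd\mu\le CN^{-k/2}$, and it dominates a constant times the uniform law on $[-N^{-1/2},N^{-1/2}]$.

Let $f(y)=b\cdot u(iy)$, and let $f_m$ be its Taylor polynomial of degree $m$ at $0$. By (8), and by the equivalence of norms on polynomials of degree at most $m$,

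$$\|f_m\|_{L^2(\mu)}\ge c|b|N^{-m/2},\qquad\|f-f_m\|_{L^2(\mu)}\le C|b|N^{-(m+1)/2}.$$

So $|\int f\bar f_m\,d\mu|\ge c|b|^2N^{-m}$ for large $N$. The coefficients of $f_m$ are $O(|b|)$. With (12), we deduce

$$c|b|N^{-m}\le\max_{j\le m}\Big|\int f(y)y^j\,d\mu\Big|\le CN^{1/2-q}e^{-N\theta}\Phi+C\sup_{\mathbb D}|A_\tau F-b\cdot u| .$$

Taking $p=m+4$ gives (13). □

### 5.4 Proof of Proposition 3.

*Step 1: a function of Chebyshev type.* The boundary values of $W$ on the two sides of $I$ are conjugate and have modulus $e^N$. Hence $1/W+e^{-2N}W$ is continuous across $I$, and so holomorphic in $R$.

Let $\kappa_q=\kappa$ if $q$ is even, and $\kappa_q(\zeta)=\pi/(L\sin(\pi\zeta/L))$ if $q$ is odd. For a positively oriented contour $\Gamma_0$ around $I$ in $R$, put

$$Z(z)=\frac1{W(z)}+e^{-2N}W(z)\mathbf 1_{\{z\text{ inside }\Gamma_0\}}-\frac{e^{-2N}}{2\pi i}\oint_{\Gamma_0}W(\zeta)\,\kappa_q(\zeta-z)\,d\zeta .$$

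By the residue theorem, $Z$ does not depend on $\Gamma_0$ and is holomorphic in $R$. It extends holomorphically to $S$ by $Z(z+L)=(-1)^qZ(z)$. Choosing $\Gamma_0$ away from $z$, we find $|Z-1/W|\le Ce^{-N}$.

Let $V(z)=(\cos(\pi T/L)-\cos(2\pi z/L))^q$ and $Y=VZ$. The function $y\mapsto V(z_y)$ is even, and bounded above and below by positive constants. We have

$$|Y(z)|\le C|z^2-T^2/4|^qe^{-N\omega(z)}\ \text{ on }R,\qquad\frac1{Y(z_y)}=\frac{e^{Nv(y)}}{V(z_y)}\big(1+O(e^{-N(1-\theta)})\big). \tag{25}$$

*Step 2: choice of $b_0$.* Let $d\nu=e^{Nv(y)}dy/V(z_y)$ on $[-a,a]$. Consider the equations

$$\int b_0\cdot u(iy)\,(iy)^j\,d\nu(y)=0,\qquad0\le j<q.$$

Their coefficients are real, because $\nu$ is even and $u(-iy)=\overline{u(iy)}$. There are $K-1$ equations, so a unit solution $b_0\in\mathbb R^K$ exists.

Thus $b\cdot u(iy)$ is orthogonal in $L^2(\nu)$ to the polynomials of degree less than $q$. Its norm is therefore at most the norm of its Taylor remainder of order $q$. For $\varphi\in C^q[-a,a]$, subtract the Taylor polynomial of $\varphi$ and use the Cauchy–Schwarz inequality:

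$$\Big|\int b\cdot u(iy)\,\varphi(y)\,d\nu\Big|\le C|b|\,\|\varphi\|_{C^q}\int y^{2q}d\nu\le C\gamma N^{-q}\|\varphi\|_{C^q}. \tag{26}$$

Put $h_0(y)=J(iy)/Y(z_y)$. By (25), it differs from $b\cdot u(iy)\,d\nu/dy$ by $O(\gamma e^{-cN})$. It is $O(\gamma N^{1/2})$ everywhere, and $O(\gamma e^{-cN})$ outside any fixed neighbourhood of $0$. Apply (26) to $\kappa(z_y-z)$ multiplied by a smooth cutoff near $y=0$. This gives

$$|\mathcal Ch_0(z)|\le C\gamma N^{-q}\ell(z)\qquad\text{for }z\in R,\ |z\pm L/2|\ge c_1. \tag{27}$$

*Step 3: solving the equation.* We look for $P=Y\,\mathcal Ch$. By Plemelj's formula, the boundary values of $\mathcal Ch$ at $z_y$ and at $z_y-L$ differ by $h(y)$. In view of (6), the equation $D_\tau P(iy)=J(iy)$ becomes

$$h+\mathcal Kh=h_0,\qquad\text{where }\ \mathcal Kh(y)=\sum_{x\in\mathcal X}\pm\frac{Y(x+iy)}{Y(z_y)}\,\mathcal Ch(x+iy). \tag{28}$$

By (25),

$$|\mathcal Kh(y)|\le C\psi_N(y)\sum_{x\in\mathcal X}|\mathcal Ch(x+iy)|\le C\psi_N(y)\|h\|_{L^1}.$$

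By (10), the norm of $\mathcal K$ on $L^1(-a,a)$ tends to $0$. So (28) has a solution $h$.

By (27), $|\mathcal Kh_0|\le C\gamma N^{-q}$. The identity $h-h_0=-\mathcal Kh_0-\mathcal K(h-h_0)$ then bounds $h-h_0$ by $C\gamma N^{-q}$, first in $L^1$ and then uniformly. Hence $\mathcal Ch$ also satisfies (27). Within distance $c_1$ of $\pm L/2$, we have $|\mathcal Ch|\le C\gamma N^{1/2}\ell$ and $|Y|\le Ce^{-cN}$. Altogether,

$$|P(z)|\le C\gamma N^{-q}\ell(z)\qquad\text{on }R. \tag{29}$$

Equation (28) shows that $h$ is real-analytic on $(-a,a)$. This justifies the use of Plemelj's formula. By deforming the path of integration, it also shows that $P$ continues holomorphically across the open vertical sides of $R$. Then $D_\tau P=J$ near the segment $(-ia,ia)$.

Solving (6) for its first or its second term extends $P$ step by step to all of $S$, with $D_\tau P=J$. Finitely many steps reach $|\operatorname{Re}z|\le B'$. Since $\ell$ is square integrable on horizontal lines and $J=O(|b|)$, (29) gives the second bound in (14). Replacing $P$ by $\frac12(P(z)+\overline{P(\bar z)})$ makes it real on $\mathbb R$, and preserves the equation and the bounds.

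*Step 4: the bound on $I$.* Let $x\in I$ be at distance $\delta>0$ from the endpoints. By odd reflection from the upper half-plane, $1-\omega$ extends to a harmonic function bounded by $1$ on the disc of centre $x$ and radius $\min(\delta,a)$. So $1-\omega\le C/N$ on the disc of radius $\delta/N$. On this smaller disc, (25) and (27) give

$$|P|\le C\gamma N^{-q}\delta^qe^{-N}.$$

Cauchy's estimate yields $|P^{(q)}(x)|\le C\gamma e^{-N}$. □

### 5.5 Proof of Lemma 2.

The case $K=1$ is immediate. For $K\ge2$, the equation $A_\tau s=0$ says that $f=G_{\tau_2}\cdots G_{\tau_K}s$ has period $\tau_1$. On the $k$-th harmonic of this period, $G_{\tau_2}\cdots G_{\tau_K}$ acts as multiplication by

$$\prod_{j\ge2}\frac{\tau_1\sin(\pi k\tau_j/\tau_1)}{\pi k}.$$

This factor has modulus at least $c|k|^{-3q}$ for $k\ne0$, and is replaced by $\prod_{j\ge2}\tau_j$ for $k=0$. Dividing the Fourier coefficients of $f$ by it defines a function $s_1$ of period $\tau_1$, real on $\mathbb R$ and with the same regularity as $s$. Then $G_{\tau_2}\cdots G_{\tau_K}(s-s_1)=0$, and we conclude by induction.

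In the holomorphic case, each division multiplies the supremum bounds on bounded sets by at most $C\eta^{-C}$, if the half-width of the strip is reduced by $\eta$. □

### 5.6 Proof of Theorem 2.

*Upper bound.* On $\mathcal E_n$, apply Proposition 1 at $\tilde\tau$ to $F=s-\tilde s$. By (16), (17) and (18), $\Phi$ is at most a power of $\log n$. Write $\tilde L=L(\tilde\tau)$ and $t'=\min(t^*,\tilde L/2-c_1)$. Then (11) and (16) give

$$\int_{-t'}^{t'}|F|\le n^{-\omega^*(\tau)/2+o(1)}.$$

If $c_1$ is small enough, (5) with $\alpha$ close to $1$ gives $|F(t)|\le n^{-\omega^*(\tau)/2+\epsilon/2}$ for $|t|\le\min(t^*,\tilde L/2)$.

Suppose that $t^*>\tilde L/2$. The relation $D_\tau s'=0$ bounds $s'$ on bounded intervals. On such intervals we therefore have, by (18),

$$D_{\tilde\tau}F=D_{\tilde\tau}s=O(|\tilde\tau-\tau|)=O(n^{-\theta/2+o(1)}).$$

Finitely many uses of (6) extend the bound on $F$ to $|t|\le t^*$.

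*Lower bound.* Take $(\tau,s^*)$ and the half-width $a'$ as in the proof of Theorem 1(i). Solve (28) with

$$h_0(y)=-\sum_{x\in\mathcal X}\pm\frac{Y(x+iy)}{Y(z_y)} .$$

Since $|h_0|\le C\psi_N$, the solution satisfies $|h|\le C$ and $\|h\|_{L^1}\to0$. Put $P=\gamma N^{-q}Y(1+\mathcal Ch)$. Steps 3 and 4 of section 5.4 show that $D_\tau P=0$, that $P$ can be taken real on $\mathbb R$, that (14) holds, and that $P^{(k)}(0)=O(e^{-N})$ for $k\le q$.

For a small fixed $\gamma$, the pairs $(\tau,s^*)$ and $(\tau,s^*+P^{(q)})$ thus belong to $U_\rho$, and their laws have bounded Kullback–Leibler divergence.

Fix $t$ with $T/2<t<\min(t^*,L/2)$. We have $\mathcal Ch(t)\to0$ and $Z(t)W(t)\to1$, so $|P(t)|\asymp N^{-q}e^{-N\omega(t)}$. By Taylor's formula at $0$,

$$\sup_{[0,t]}|P^{(q)}|\ge n^{-\omega(t)/2-o(1)} .$$

Choose $t$ so that $\omega(t)<\omega^*(\tau)+\epsilon$, and apply the two-point argument. □
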